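# Explanations for Monotonic Classifiers with a Sublinear Number of Quantum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

One formal explanation of a black-box monotonic classifier with $N$ features can be computed with $2N$ calls to the classifier, and no classical algorithm manages with fewer than $N$. This paper describes a quantum algorithm that computes one abductive or contrastive explanation of any monotonic classifier with $O(N^{2/3}\log N)$ calls and polynomially many other gates. More generally, the algorithm finds a maximal member of an arbitrary downward-closed family of sets. Furthermore, the paper gives sharper bounds for classifiers with small explanations, one of which is optimal up to a logarithmic factor.

## 1 Introduction

Monotonicity allows a prediction to be explained rigorously without inspecting the model. Marques-Silva et al. (2021, Theorems 1 and 2) showed that one abductive explanation (AXp), or one contrastive explanation (CXp), can be found by running the classifier twice per feature. In their experiments these calls account for more than 99% of the running time, so the number of calls is the resource to save.

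Fewer calls suffice when explanations are short (Junker, 2004; Blanc et al., 2022; Gupta & Manoj, 2022). In the worst case, however, a counting argument shows that $N$ classical calls are necessary. An asymptotic improvement for all monotonic classifiers therefore requires more than classical access to the model.

Quantum access is known to help in special cases. Belovs (2015) solves combinatorial group testing with $O(\sqrt N)$ quantum queries, which amounts to explaining a prediction that has exactly one AXp. When there are several AXp's, dropping one feature changes which other features can be dropped. No $o(N)$ bound appears to have been known for this general case.

This paper proves such a bound, together with two refinements. First, one AXp or one CXp of *any* monotonic classifier can be computed with $O(N^{2/3}\log N)$ quantum calls. Second, if every CXp has at most $r$ features, then $O(\sqrt{rN}\log N)$ calls suffice for one AXp, which is nearly optimal for constant $r$. Third, if every AXp has at most $k$ features, then $O(k^{2/3}\log(2k)\log(2N/k))$ calls suffice, whereas classical algorithms need $\Omega(k\log(N/k))$.

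Section 2 fixes the notation. Section 3 presents the algorithms, lower bounds and related work. Section 4 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

**Monotonic classification.** The features are $\mathcal F=\{1,\dots,N\}$. Feature $i$ ranges over an ordered domain with least value $\lambda(i)$ and greatest value $\mu(i)$. A classifier $\kappa$ maps points to a totally ordered set of classes. It is *monotonic* if $\mathbf a\le\mathbf b$, coordinatewise, implies $\kappa(\mathbf a)\preccurlyeq\kappa(\mathbf b)$.

**Abductive and contrastive explanations.** Fix a point $\mathbf v$. A set of features is *sufficient* if every point that agrees with $\mathbf v$ on it has class $\kappa(\mathbf v)$. An AXp is a subset-minimal sufficient set. A CXp is a subset-minimal set whose complement is not sufficient. When discussing CXp's we assume that $\kappa$ is not constant, since otherwise there are none.

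**Example 1 (Running example).** A loan is granted to an applicant who has an income ($x_2$) and either a guarantor ($x_1$) or collateral ($x_3$). Thus $\kappa=x_2\wedge(x_1\vee x_3)$. At $\mathbf v=(1,1,1)$, the AXp's are $\{1,2\}$ and $\{2,3\}$, and the CXp's are $\{2\}$ and $\{1,3\}$.

**Quantum algorithms.** A quantum *call* is the unitary $|\mathbf x,y\rangle\mapsto|\mathbf x,y\oplus\kappa(\mathbf x)\rangle$. Only points with $x_i\in\{\lambda(i),v_i,\mu(i)\}$ will be used. A subset of $\mathcal F$ is stored in $N$ qubits, and $\sigma_i=|0\rangle\langle1|_i$ removes element $i$. We write $\langle O\rangle$ for the expectation of an operator, $P^\perp$ for $1-P$, and $\preceq$ for the positive semidefinite order. Hidden constants are absolute. We assume that $N$ exceeds a suitable constant, since smaller inputs can be handled classically.

## 3 Explanations with Few Classifier Calls

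Both kinds of explanation reduce to one search problem. For $D\subseteq\mathcal F$, let $\mathbf v_{\rm L}(D)$ and $\mathbf v_{\rm U}(D)$ be obtained from $\mathbf v$ by setting the features in $D$ to their least and greatest values, respectively. Define
$$\mathcal I_A=\{D:\kappa(\mathbf v_{\rm L}(D))=\kappa(\mathbf v_{\rm U}(D))\},\qquad \mathcal I_C=\{D:\mathcal F\setminus D\notin\mathcal I_A\}.$$
By monotonicity, $D\in\mathcal I_A$ exactly when $\mathcal F\setminus D$ is sufficient. This is the observation behind the algorithms of Marques-Silva et al. (2021), and it gives the following.

**Proposition 1.** *The families $\mathcal I_A$ and $\mathcal I_C$ contain $\emptyset$ and are closed under taking subsets. The complements of their maximal members are the AXp's and the CXp's, respectively. Their minimal non-members are the CXp's and the AXp's, respectively.*

From now on, $\mathcal I$ is any downward-closed family that contains $\emptyset$. Its members are called *feasible*.

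### 3.1 Finding One AXp and One CXp

The construction has two parts. Algorithm 1 specifies a slow quantum process that ends in a maximal feasible set. Algorithm 2 reproduces the outcome of that process with few calls.

**Growing a feasible set.** The process uses two registers, a *committed* set $S$ and a *tentative* set $T$. Let $P$ project onto the basis states with $S\cap T=\emptyset$ and $S\cup T\in\mathcal I$. The invariant is that, between iterations, the state lies in the range of $P$.

A *test* is a controlled application of $R=2P-1$. For $\mathcal I_A$ and $\mathcal I_C$ it costs four calls, two to compute the classes and two to uncompute them.

Put $\theta=N^{-1/2}$, $\delta=N^{-8}$, $m=N^3$, and
$$(\alpha,\beta,\gamma,\rho)=\bigl(1,\ -\tfrac1{64},\ N^{-1/3},\ N^{-2/3}\bigr).\tag{1}$$

The process has two basic moves on $T$. The first is the rotation $e^{tG}$, where $G=\sum_{i\in\mathcal F}(\sigma_i^\dagger-\sigma_i)$. The second deletes each tentative element with probability $\gamma$ and records the deletions:
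$$V_0\psi=\sum_{e\in\{0,1\}^N}(k_{e_1}\otimes\dots\otimes k_{e_N})\psi\otimes|e\rangle,$$
where $k_0=|0\rangle\langle0|+\sqrt{1-\gamma}\,|1\rangle\langle1|$ and $k_1=\sqrt\gamma\,|0\rangle\langle1|$. Let $V_t=e^{tG}V_0$. Deletion followed by rotation through a random angle is the isometry
$$V\psi=m^{-1/2}\sum_{j=0}^{m-1}V_{j\theta/m}\psi\otimes|j\rangle .$$

Each iteration receives a fresh *record* register, whose basis consists of a blank symbol and the pairs $(e,j)$. This splits the state space as $\mathcal H_0\oplus\mathcal H_1$, blank and non-blank, and $V$ maps $\mathcal H_0$ into $\mathcal H_1$. Define
$$B=\begin{pmatrix}\beta\delta\theta\,G&-\alpha\sqrt\delta\,V^\dagger\\ \alpha\sqrt\delta\,V&0\end{pmatrix},\qquad U=\bigl(1+\tfrac12PBP\bigr)\bigl(1-\tfrac12PBP\bigr)^{-1}.$$
The operator $B$ is anti-Hermitian and does not depend on $\mathcal I$. The operator $U$ is unitary and preserves the invariant.

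**Algorithm 1** Growing a feasible set

```
1: (S, T) ← (∅, ∅)
2: repeat τ times
3:    attach a blank record register and apply U
4:    with probability γδ do                             {commit}
5:       measure T;  S ← S ∪ T;  T ← ∅
6:       for i = 1, …, N, independently with probability ρ do
7:          if S ∪ {i} is feasible then S ← S ∪ {i}
8: return S
```

**Measuring progress.** Let $\Lambda(S)=\{i\notin S:S\cup\{i\}\in\mathcal I\}$ be the set of *addable* elements, and let $L=|\Lambda(S)|$. A feasible $S$ is maximal exactly when $L=0$. Let $g(S,T)$ be the expected decrease of $L$ when lines 5–7 are executed from the basis state $|S,T\rangle$. We view $L$, $g$ and $n=|T|$ as diagonal operators.

The analysis also uses the following operators, defined separately for each value of $S$:
$$A=\sum_{i\in\Lambda(S)}\sigma_i^\dagger,\qquad X=A+A^\dagger,\qquad K=PA^\dagger P^\perp AP .$$
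Informally, $X$ is the momentum with which $T$ grows, and $K$ is the pressure of the state against the boundary of $\mathcal I$. The algorithm computes none of these quantities.

**Example 2.** In Example 1, $\mathcal I_A=\{\emptyset,\{1\},\{3\}\}$. For $S=\emptyset$ we have $L=2$. If $T$ is in the state $(|\{1\}\rangle+|\{3\}\rangle)/\sqrt2$, then $A$ maps it to $\sqrt2\,|\{1,3\}\rangle$, so $\langle K\rangle=2$. Also $\langle g\rangle=2$, because committing either element rules out the other.

The main difficulty is that the boundary might stop the growth of $T$ even though a commit would rule out few elements. The deletions prevent this. Deletion followed by a small rotation is dominated by the classical process that inserts each element with probability $\rho$, and lines 6–7 turn a failure of that process into progress.

**Proposition 2.** *Let $\psi$ be a unit vector in the range of $P$ with a fixed value of $S$. Let $\ell(t)$ be the probability that $S\cup T$ is infeasible after $V_t$ is applied to the qubits of $\Lambda(S)$ only. With the parameters (1), $\ell(t)\le\rho\langle g\rangle$ for $0\le t\le\theta$.*

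The random angle serves a second purpose. The momentum carried across the boundary equals $\ell'(t)$. This can be large at a particular angle, but its average is controlled by Proposition 2. The remaining boundary error is proportional to $\sqrt{\langle K\rangle}$, and the small backward rotation ($\beta<0$) pays for it. Consequently, either the momentum increases or commits are productive.

Write $\langle\cdot\rangle_j$ for expectations after $j$ iterations.

**Proposition 3.** *With the parameters (1), let $\omega=\theta/(1400\gamma)$, $\nu=N^{-2/3}/89600$ and $\Phi=L-\omega X$. Then*
$$\langle\Phi\rangle_{j+1}\le\langle\Phi\rangle_j-\delta\nu\langle L+K\rangle_j+O(\delta N^{-2}).\tag{2}$$

**Proposition 4.** *Suppose that (2) holds for all $j$, where $0<\omega\le\frac12$ and $1\le1/\nu=O(N)$. Let $\tau=\lceil3\ln N/(\delta\nu)\rceil$. Then Algorithm 1 returns a maximal feasible set with probability $1-O(1/N)$, and $\delta\sum_{j<\tau}\langle K\rangle_j=O(N/\nu)$.*

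**Running the process with few tests.** Algorithm 1 has far too many iterations to be executed directly. We use the transducer technique of Belovs & Yolcu (2023) and Belovs et al. (2024), in which all steps share their tests.

Say that a step $\psi\mapsto\psi'$ has *weight* $\|u\|^2$ if
$$W(\psi\oplus u)=\psi'\oplus Ru\tag{3}$$
for a unitary $W$ that does not depend on $\mathcal I$ or $\psi$. The vector $u$ may depend on both.

Keep all coins and measurement outcomes of Algorithm 1 in fresh ancillas. The algorithm then becomes a fixed sequence of $p=\mathrm{poly}(N)$ unitary steps $\psi_0\mapsto\dots\mapsto\psi_p$, of three kinds.

1. A step that does not depend on $\mathcal I$ has weight $0$.
2. A test, used in line 7, maps $\psi$ to $(1-\Pi)\psi+R\Pi\psi$, where $\Pi$ projects onto the control condition. Let $W$ exchange the $\Pi$-parts of the two summands, and let $u=R\Pi\psi$. Then (3) holds, and the weight is at most the probability that this test is made.
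3. An application of $U$ is handled by the next result.

**Proposition 5.** *Let $\alpha\in\{0,1\}$ and $|\beta|\le1$. On a unit vector in the range of $P$ with a blank record, the step $U$ has weight $O(\delta(1+\langle K\rangle/N))$. The corresponding $W$ can be implemented to any inverse-polynomial precision with $\mathrm{poly}(N)$ gates.*

Let $W_j$ and $u_j$ belong to step $j$, and let $w=\sum_j\|u_j\|^2$. Algorithm 2 works in the direct sum of $q$ *public* and $p$ *private* copies of the state space. An index register distinguishes the copies.

**Algorithm 2** Simulating Algorithm 1 with $q$ tests

```
1: prepare ψ₀/√q in each public copy, and 0 in each private copy
2: for a = 1, …, q do
3:    for j = 1, …, p do apply W_j to public copy a and private copy j
4:    apply R to all private copies at once               {one test}
5: measure and return S
```

**Proposition 6** (cf. Belovs et al., 2024, Theorem 3.2). *Before line 5, the state is within distance $2\sqrt{w/q}$ of the state that has $\psi_p/\sqrt q$ in each public copy and $0$ elsewhere.*

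*Proof.* Suppose that private copy $j$ initially held $u_j/\sqrt q$. By (3) and $R^2=1$, round $a$ would turn public copy $a$ into $\psi_p/\sqrt q$ and restore every private copy. Omitting the private vectors changes the initial vector by $\sqrt{w/q}$, and it changes the final vector by the same amount. ∎

**Complexity.** By Propositions 4 and 5, the applications of $U$ have total weight $O(\delta\tau+1/\nu)$. The expected number of tests in line 7 is at most $\tau\gamma\delta\rho N\le\delta\tau$. Hence
$$w=O(\nu^{-1}\log N).\tag{4}$$
Take $q$ to be $400$ times this upper bound, rounded up, and implement the gates with total error at most $0.01$. The output distributions of the two algorithms are then within $0.11$ in total variation. Proposition 3 supplies $\nu^{-1}=O(N^{2/3})$, which proves the following.

**Theorem 1.** *A maximal member of any nonempty downward-closed family on $N$ elements can be found, with probability at least $2/3$, using $O(N^{2/3}\log N)$ quantum membership queries and $\mathrm{poly}(N)$ other gates.*

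With Proposition 1, this gives the main result.

**Theorem 2.** *For every monotonic classifier on $N$ features and every point $\mathbf v$, one AXp, or one CXp, can be computed with probability at least $2/3$ using $O(N^{2/3}\log N)$ quantum calls to the classifier and $\mathrm{poly}(N)$ other gates.*

Errors can be confined to minimality. One more test checks that the returned set is feasible, and if it is not, we replace it by $\emptyset$. A reported AXp is then always sufficient for the prediction. Restarting from the returned set $O(\log(1/\varepsilon))$ times makes it minimal with probability at least $1-\varepsilon$.

### 3.2 Small Explanations

When the minimal infeasible sets are small, pressure translates directly into progress. A forward rotation is then enough, with no deletions.

**Theorem 3.** *Given $r\in\{1,\dots,N\}$ such that every CXp has at most $r$ features, one AXp can be computed with probability at least $2/3$ using $O(\sqrt{rN}\log N)$ quantum calls and $\mathrm{poly}(N)$ other gates. The same holds with AXp's and CXp's exchanged.*

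When the explanations being sought are small, Theorem 1 can be applied to blocks of features.

**Theorem 4.** *Given $k\in\{1,\dots,N\}$ such that every AXp has at most $k$ features, one AXp can be computed with probability at least $2/3$ using $O(k^{2/3}\log(2k)\log(2N/k))$ quantum calls and $\mathrm{poly}(N)$ other gates. The same holds for CXp's.*

### 3.3 Lower Bounds

The following bounds come from standard arguments and are included for comparison. All concern success probability $2/3$.

**Proposition 7.**

1. *A classical algorithm for one AXp or CXp needs $N$ calls in the worst case. It needs $\log_2\binom Nk-1$ calls even if the explanation is unique and has size $k$.*
2. *A quantum algorithm needs $\Omega(\sqrt N)$ calls, even under the promise of Theorem 3 with $r=1$.*
3. *Computing the particular AXp obtained by trying to drop the features in the order $1,\dots,N$ needs $\Omega(N)$ quantum calls.*

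By part 3, Theorem 2 cannot be obtained by accelerating the fixed-order algorithm of Marques-Silva et al. (2021). The freedom to return any AXp is essential.

### 3.4 Related Work

Minimizing a set over a monotone predicate is a much-studied classical problem (Angluin, 1988; Junker, 2004; Marques-Silva et al., 2013). For a monotone Boolean function of certificate complexity $k$, Blanc et al. (2022) find a certificate with $O(k^8\log N)$ queries. Gupta & Manoj (2022) reduce this to $O(k\log N)$, which is classically optimal for $k\le N^{1-\Omega(1)}$. Theorem 4 makes the dependence on $k$ sublinear.

The closest quantum result is the $\Theta(\sqrt k)$ bound of Belovs (2015) for group testing with at most $k$ defectives, which answered a question of Ambainis & Montanaro (2014). Group testing is the case $r=1$ of Theorem 3, and in that case Belovs's bound is sharper. His solution also uses only sets that are feasible or one element away from feasible, and it weights the two answers differently, as the proof of Proposition 5 does.

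Counting both added and ruled-out elements as progress goes back to the parallel algorithm of Karp et al. (1988). Evolution confined to a subspace is known as quantum Zeno dynamics (Facchi & Pascazio, 2008), and Wu et al. (2020) use such confined rotations for independent sets of graphs. Identity (10) below is an analogue of Russo's formula (1981).

Transducers for steps of the Cayley form $U$ were used for Hamiltonian simulation by Chen et al. (2026a), and for dissipative dynamics by Chen et al. (2026b) and Wang & Ye (2026). Proposition 5 is a variant in which the oracle specifies the subspace and the cost depends on the pressure. The contribution of the present paper is Algorithm 1 and its analysis, chiefly Propositions 2 and 3.

## 4 Conclusions & Discussion

Linearly many calls are needed to explain a monotonic classifier classically, but $O(N^{2/3}\log N)$ quantum calls suffice. No assumption beyond monotonicity is required, and the explanations are exactly subset-minimal with high probability.

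The result has two limitations. It requires running the classifier in superposition, and the polynomial gate overhead is large, so no practical speedup is claimed. Also, the bound is shown to be nearly tight only in the setting of Theorem 3 with small $r$. For general monotonic classifiers, the gap between $\Omega(\sqrt N)$ and $O(N^{2/3}\log N)$ remains open.

## A Appendix

### A.1 Basic identities

Fix a feasible $S$ and write $\Lambda=\Lambda(S)$. Then $P$ is the tensor product of a projector on the qubits of $\Lambda$ with $|0\rangle\langle0|$ on every other qubit of $T$. When we *work on $\Lambda$*, the symbols $P$, $G$, $n$ and $V_t$ refer to the qubits of $\Lambda$ alone. In that case $G=A-A^\dagger$ and $[A^\dagger,A]=L-2n$.

Downward closure gives $P^\perp A^\dagger P=0$, and hence $PAP^\perp=0$. With $a=PAP$, it follows that $a^\dagger a=PA^\dagger AP-K$ and $aa^\dagger=PAA^\dagger P$. Therefore
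$$[PXP,PGP]=2[a^\dagger,a]=2P(L-2n)P-2K.\tag{5}$$

Let $\psi$ be a unit vector in the range of $P$. Cauchy–Schwarz gives $\|A^\dagger\psi\|^2\le L\langle n\rangle$, and the commutator gives $\|A\psi\|^2\le\|A^\dagger\psi\|^2+L$. Thus
$$|\langle X\rangle|\le2\sqrt{L\langle n\rangle},\qquad\|X\psi\|\le2\sqrt{L\langle n\rangle}+\sqrt L,\qquad\|P^\perp X\psi\|^2=\langle K\rangle.\tag{6}$$
Finally, $\langle n\rangle\le\langle g\rangle\le L$, because $T\subseteq\Lambda$ and a commit removes all of $T$ from $\Lambda$.

### A.2 Proof of Proposition 2

Work on $\Lambda$. Let $\mathcal E$ be the action on observables of the one-qubit factor of $V_t$. Put $a=\sin t$, $b=\cos t$ and $s=\sqrt{1-\gamma}$. For $n_i=|1\rangle\langle1|_i$,
$$\mathcal E(n_i)=\begin{pmatrix}a^2&sab\\ sab&\gamma a^2+(1-\gamma)b^2\end{pmatrix},$$
and so
$$n_i+\rho(1-n_i)-\mathcal E(n_i)=\begin{pmatrix}\rho-a^2&-sab\\-sab&(1-\gamma)a^2+\gamma b^2\end{pmatrix}.$$
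Since $\rho=\theta^2/\gamma\ge a^2/\gamma$, the diagonal entries are at least $(1-\gamma)a^2/\gamma$ and $\gamma b^2$. Their product is at least $s^2a^2b^2$, so the matrix is positive semidefinite.

Let $h$ be an increasing function of $T$, viewed as a diagonal operator. Write $h=h_0+n_ih_1$, where $h_0$ and $h_1\succeq0$ act on the other qubits. Applying $\mathcal E$ to qubit $i$ gives
$$\mathcal E_i(h)\preceq h_0+\bigl(n_i+\rho(1-n_i)\bigr)h_1 .$$
The right side is the expected value of $h$ after $i$ is inserted with probability $\rho$, which is again an increasing function. The maps $\mathcal E_i$ preserve $\preceq$, so the inequality can be applied to one qubit after another.

Take $h=P^\perp$, and let $Y\subseteq\mathcal F$ contain each element independently with probability $\rho$. We obtain
$$\ell(t)\le\sum_T|\psi(T)|^2\,\Pr\bigl[S\cup T\cup(Y\cap\Lambda)\notin\mathcal I\bigr].$$

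Now fix $T$ with $S\cup T$ feasible, and run the commit with $Y$ as the set selected in line 6. Let $S_i$ be the committed set just before $i$ is considered, and let $S'$ be the final one. If $S\cup T\cup(Y\cap\Lambda)$ is infeasible, then some $i\in\Lambda$ satisfies both $i\in Y$ and $S_i\cup\{i\}\notin\mathcal I$. These two events are independent, and the second implies $i\notin\Lambda(S')$. The probability in question is therefore at most
$$\rho\sum_{i\in\Lambda}\Pr[i\notin\Lambda(S')]=\rho\,g(S,T).\qquad∎$$

### A.3 Proof of Proposition 3

**The change in one iteration.** This paragraph applies to any $\alpha\in\{0,1\}$, $|\beta|\le1$ and $\gamma,\rho\in[0,1]$. Put $H=\beta\theta PGP$ and $M=\alpha PVP$. Then $\|H\|\le\sqrt N$ and $\|B\|\le2\sqrt\delta$. Expanding $U$ to second order, on a unit vector $\psi=P\psi$ with a blank record, gives
$$U\psi=\psi+\delta H\psi-\tfrac\delta2M^\dagger M\psi+\sqrt\delta\,M\psi+O(\delta^{3/2}\sqrt N).$$
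Here $M\psi$ lies in $\mathcal H_1$, and the first three terms lie in $\mathcal H_0$.

The step $U$ does not change $L$. A commit decreases $L$ by $g$ in expectation and resets $\langle X\rangle$ to $0$. It occurs with probability $\gamma\delta$, on a state within $O(\sqrt\delta)$ of $\psi$. The operators $L$, $X$ and $g$ have norm at most $N$. Hence, up to an error $O(\delta^{3/2}N^2)=O(\delta N^{-2})$, one iteration changes $\langle L\rangle$ by $-\delta\gamma\langle g\rangle$ and changes $\langle X\rangle$ by $\delta d$. By (5),
$$d=2\beta\theta\langle L-2n-K\rangle+\bigl\langle M^\dagger XM-\tfrac12\{M^\dagger M,PXP\}\bigr\rangle-\gamma\langle X\rangle,\tag{7}$$
where braces denote the anticommutator. To prove (2), it therefore suffices to show
$$\omega d\ge\nu\langle L+K\rangle-\gamma\langle g\rangle.\tag{8}$$
Both sides are expectations of operators that are block diagonal in $S$. We may thus fix $S$ and a pure state $\psi$ of $T$. If $L=0$, both sides vanish, so assume $L\ge1$.

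**Removing the qubits outside $\Lambda$.** Now use the parameters (1), and put $\eta=\gamma^2\langle g\rangle$. By Proposition 2 and Section A.1,
$$\ell(t)\le\eta,\qquad\gamma^2\langle n\rangle\le\eta.\tag{9}$$

Each qubit outside $\Lambda$ starts in $|0\rangle$ and is projected back to $|0\rangle$ by $PV_tP$, which multiplies the amplitude by $\cos t$. Let $c(t)=(\cos t)^{2(N-L)}$. On $[0,\theta]$ this function is nonincreasing, with $c(0)=1$ and $c(t)\ge(1-1/N)^N\ge\frac14$.

From here on, work on $\Lambda$. Put $\phi=V_t\psi$ and $Q=V_t^\dagger PV_t$. The middle term of (7) is the average of $c(t)J(t)$ over the $m$ angles $t=j\theta/m$, where
$$J(t)=\langle\phi,PXP\phi\rangle-\operatorname{Re}\langle Q\psi,PX\psi\rangle .$$
Note that $\|P^\perp\phi\|^2=\ell(t)$. Since $0\preceq Q\preceq1$, also $\|(1-Q)\psi\|^2\le\ell(t)$.

**The boundary identity.** Downward closure gives
$$[P^\perp,G]=P^\perp AP+PA^\dagger P^\perp=P^\perp XP+PXP^\perp .$$
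Since $d\phi/dt=G\phi$, it follows that
$$\ell'(t)=2\operatorname{Re}\langle P\phi,XP^\perp\phi\rangle.\tag{10}$$

**Moving $X$ through $V_t$.** Let $s=\sqrt{1-\gamma}$ and $\Delta=XV_t-sV_tX$. We claim that $\|\Delta\|\le3\sqrt L$.

Let $v$ be the one-qubit factor of $V_0$, let $x=\sigma+\sigma^\dagger$, and put $z=xv-svx$. From $v^\dagger xv=sx$ we get $v^\dagger z=0$ and $z^\dagger z=\gamma$. The operator $XV_0-sV_0X$ is a sum of $L$ tensor products, each with $z$ in one position and $v$ in the others. These have mutually orthogonal ranges, so the sum has norm $\sqrt{\gamma L}\le\sqrt L$.

Moreover, $\|[X,G]\|=2\|L-2n\|\le2L$. Hence $\|e^{-tG}Xe^{tG}-X\|\le2\theta L\le2\sqrt L$. Adding the two bounds proves the claim.

**Bounding $J$.** By (10), $\langle\phi,PXP\phi\rangle=\operatorname{Re}\langle P\phi,X\phi\rangle-\frac12\ell'(t)$. Substitute $X\phi=sV_tX\psi+\Delta\psi$, and use $\langle\phi,\Delta\psi\rangle=\langle\phi,X\phi\rangle-s\langle X\rangle$. This gives the identity
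$$J(t)=\bigl(\langle\phi,X\phi\rangle-\langle X\rangle\bigr)-\operatorname{Re}\langle P^\perp\phi,\Delta\psi\rangle-\operatorname{Re}\bigl\langle(1-Q)\psi,\ P^\perp X\psi-(1-s)X\psi\bigr\rangle-\tfrac12\ell'(t).$$
We bound the first three terms in turn.

For the first term, $e^{-tG}Xe^{tG}=X\cos2t+(L-2n)\sin2t$. Thus
$$\langle\phi,X\phi\rangle=s\cos2t\,\langle X\rangle+\sin2t\,\bigl(L-2(1-\gamma)\langle n\rangle\bigr).$$
We have $0\le1-s\cos2t\le\gamma+2\theta^2\le3\gamma$, and $2\langle n\rangle\sin2t\le4\gamma\sqrt{L\langle n\rangle}$. By (6) and (9), the first term is at least $L\sin2t-10\sqrt{L\eta}$.

The second term has absolute value at most $3\sqrt{L\eta}$, by the bound on $\Delta$.

By (6), the third term has absolute value at most
$$\sqrt{\ell(t)}\,\Bigl(\sqrt{\langle K\rangle}+2\gamma\sqrt{L\langle n\rangle}+\gamma\sqrt L\Bigr)\le\sqrt{\langle K\rangle\eta}+3\sqrt{L\eta},$$
where we used (9) and $\ell(t)\le1$. Altogether,
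$$J(t)\ge L\sin2t-16\sqrt{L\eta}-\sqrt{\langle K\rangle\eta}-\tfrac12\ell'(t).$$

**Averaging over the angle.** We have $\theta^{-1}\int_0^\theta\sin2t\,dt=\theta^{-1}\sin^2\theta\ge\theta/2$. Integration by parts gives
$$\int_0^\theta c\,\ell'\,dt\le c(\theta)\ell(\theta)+\int_0^\theta|c'|\,\ell\,dt\le\eta .$$
Therefore
$$\frac1\theta\int_0^\theta cJ\,dt\ge\frac{\theta L}8-16\sqrt{L\eta}-\sqrt{\langle K\rangle\eta}-\frac\eta{2\theta}.$$
Since $|J|\le2N$, $|c'|\le2N$ and $|J'|\le4N^2$, the average over the $m$ angles differs from this integral by $O(N^2\theta/m)\le\theta L/64$.

The first term of (7) is at least $\theta(\langle K\rangle-L)/32$. The last term of (7) is at least $-2\sqrt{L\eta}$. Hence
$$d\ge\frac{5\theta L}{64}+\frac{\theta\langle K\rangle}{32}-18\sqrt{L\eta}-\sqrt{\langle K\rangle\eta}-\frac\eta{2\theta}.$$
Finally, $18\sqrt{L\eta}\le\theta L/16+1296\eta/\theta$ and $\sqrt{\langle K\rangle\eta}\le\theta\langle K\rangle/64+16\eta/\theta$. We conclude that
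$$d\ge\frac\theta{64}\langle L+K\rangle-\frac{1400\gamma^2}\theta\langle g\rangle .$$
Multiplying by $\omega=\theta/(1400\gamma)$ gives (8), because $\omega\theta/64=\nu$. ∎

### A.4 Proof of Proposition 4

Since $-L\preceq X\preceq L$ and $\omega\le\frac12$, we have $\frac12L\preceq\Phi\preceq\frac32L$. As $K\succeq0$, inequality (2) implies
$$\langle\Phi\rangle_{j+1}\le\bigl(1-\tfrac23\delta\nu\bigr)\langle\Phi\rangle_j+O(\delta N^{-2}).$$
Initially $\langle\Phi\rangle_0\le N$. Hence $\langle\Phi\rangle_\tau\le N^{-1}+O(N^{-2}/\nu)=O(1/N)$. The probability that $L\ge1$ at the end is at most $2\langle\Phi\rangle_\tau$.

For the second claim, sum (2) over $j$ and use $\Phi\succeq0$. This gives
$$\delta\nu\sum_{j<\tau}\langle K\rangle_j\le N+O(\delta\tau N^{-2})=O(N).\qquad∎$$

### A.5 Proof of Proposition 5

**The unitary.** Let $D$ be multiplication by $\sqrt\delta$ on $\mathcal H_0$ and by $1$ on $\mathcal H_1$. It commutes with $P$. For arbitrary vectors $\psi$ and $u$, define
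$$y=\bigl(1+D^2-\tfrac12B\bigr)^{-1}(\psi+Du),\qquad W(\psi\oplus u)=(2y-\psi)\oplus(2Dy-u).$$
The squared norm of the output minus that of the input is
$$4\langle y,(1+D^2)y\rangle-4\operatorname{Re}\langle y,\psi+Du\rangle=2\operatorname{Re}\langle y,By\rangle=0.$$
So $W$ is unitary, and it does not depend on $\mathcal I$.

Given $\psi=P\psi$, choose
$$y=\bigl(1-\tfrac12PBP\bigr)^{-1}\psi,\qquad u=Dy-\tfrac12D^{-1}P^\perp By .$$
Then $y=Py$ and $\psi+Du=(1+D^2-\frac12B)y$, so this $y$ agrees with the one in the definition of $W$. Furthermore, $2y-\psi=U\psi$, and $2Dy-u=Dy+\frac12D^{-1}P^\perp By=Ru$. This is (3).

**The weight.** Let $\psi\in\mathcal H_0$ be a unit vector, and write $y=y_0+y_1$ according to $\mathcal H_0\oplus\mathcal H_1$. We have $\|y\|\le1$ and $y=\psi+\frac12PBy$. It follows that $\|y_1\|\le\sqrt\delta/2$ and $\|y_0-\psi\|\le\delta\sqrt N$. In particular, $\|Dy\|^2\le2\delta$ and $\|(By)_1\|\le\sqrt\delta$.

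For fixed $S$, the vector $P^\perp G\psi$ is the orthogonal sum of $P^\perp A\psi$ and the vectors $\sigma_i^\dagger\psi$ with $i\notin\Lambda(S)$. Summing over the values of $S$ gives $\|P^\perp G\psi\|^2\le\langle K\rangle+N$. Therefore
$$\|P^\perp(By)_0\|\le\sqrt\delta\,\|y_1\|+\delta\theta\bigl(\|P^\perp G\psi\|+N\|y_0-\psi\|\bigr)=O\Bigl(\delta\sqrt{1+\langle K\rangle/N}\Bigr).$$
Since $D^{-1}$ multiplies this component by $\delta^{-1/2}$, we get $\|u\|^2=O(\delta(1+\langle K\rangle/N))$.

**The gates.** A *block-encoding* of an operator $O$ with normalization $b$ is a circuit whose block with all ancillas zero is $O/b$. We use two standard facts (Berry et al., 2015; Gilyén et al., 2019). Block-encodings can be added and multiplied efficiently, with the normalizations adding and multiplying. Also, a block-encoding with constant normalization of an operator that is $\varepsilon$-close to a unitary yields that unitary, with error $O(\varepsilon)$, after a constant number of uses.

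The isometry $V$ has a polynomial-size circuit, and $G$ is a sum of $N$ one-qubit unitaries. So $B$ has a block-encoding with normalization $O(\sqrt\delta)$. The series
$$\bigl(1+D^2-\tfrac12B\bigr)^{-1}=\sum_{j\ge0}\bigl(\tfrac12(1+D^2)^{-1}B\bigr)^j(1+D^2)^{-1}$$
converges geometrically, as do the normalizations of its terms. Truncating it gives a block-encoding of $W$ with constant normalization, to any inverse-polynomial precision. The second fact completes the proof. ∎

### A.6 Proof of Theorem 3

By Proposition 1, every minimal infeasible set has at most $r$ elements. We first show that $\langle K\rangle\le r\langle g\rangle$.

Fix $S$, and let $T'\subseteq\Lambda$ be such that $S\cup T'$ is infeasible. Choose a minimal infeasible subset of $S\cup T'$. Any element whose removal makes $S\cup T'$ feasible belongs to this subset, so there are at most $r$ such elements. By Cauchy–Schwarz, with $T'$ ranging over these sets,
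$$\langle K\rangle=\sum_{T'}\Bigl|\sum_{i\in T'}\psi(T'\setminus\{i\})\Bigr|^2\le r\sum_T|\psi(T)|^2\,\bigl|\{i\in\Lambda:S\cup T\cup\{i\}\notin\mathcal I\}\bigr|\le r\langle g\rangle .$$

Run Algorithm 1 with $(\alpha,\beta,\gamma,\rho)=(0,1,\theta\sqrt r,0)$. By (6), $\gamma|\langle X\rangle|\le\theta L+r\theta\langle n\rangle$. Equation (7) now gives
$$d\ge\theta L-(4+r)\theta\langle n\rangle-2\theta\langle K\rangle\ge\theta\langle L+K\rangle-8r\theta\langle g\rangle .$$
Thus (8), and hence (2), holds with $\omega=1/(8\sqrt r)$ and $\nu=1/(8\sqrt{rN})$. Propositions 4–6 apply unchanged, and (4) gives $O(\sqrt{rN}\log N)$ tests. ∎

### A.7 Proof of Theorem 4

By Proposition 1, every maximal feasible set omits at most $k$ elements. Maintain a feasible set $S$, initially empty, with complement $E$.

While $|E|>4k$, split $E$ into $4k$ blocks whose sizes differ by at most one. Call a collection of blocks feasible if its union with $S$ is feasible. Apply Theorem 1 to this downward-closed family, at a cost of $O(k^{2/3}\log(2k))$ calls.

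A maximal collection omits at most $k$ blocks. To see this, extend its union with $S$ to a maximal member of $\mathcal I$. Every omitted block contains an element outside that member, since otherwise the block could be added. There are at most $k$ such elements.

Accept the returned collection if it is feasible and omits at most $k$ blocks, which takes one test to check. On acceptance, add its blocks to $S$. The new complement has at most $k\lceil|E|/(4k)\rceil\le|E|/2$ elements.

Each attempt is accepted with probability at least $2/3$, and at most $\log_2(2N/k)$ acceptances are needed. By Markov's inequality, $\lceil15\log_2(2N/k)\rceil$ attempts suffice except with probability $1/10$.

Once $|E|\le4k$, apply Theorem 1 to the individual elements of $E$ twice in succession, keeping only feasible extensions. The result is maximal except with probability $1/9$. The total failure probability is below $1/3$. ∎

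### A.8 Proof of Proposition 7

For nonempty $E\subseteq\mathcal F$, let $\kappa_E(\mathbf x)=\bigwedge_{i\in E}x_i$. Then $E$ is the only AXp at the all-ones point, where all CXp's are singletons. It is also the only CXp at the all-zeros point, where all AXp's are singletons.

1. For fixed random choices, a classical algorithm making $q$ calls has at most $2^q$ possible outputs. Averaging over all nonempty $E$ gives $2^q\ge\frac23(2^N-1)$, so $q\ge N$ for $N\ge3$. Averaging over the sets of size $k$ gives the second bound.

2. Take $E=\mathcal F\setminus\{j\}$. Apart from the all-ones point, $\kappa_E$ equals $1$ only at the point whose single zero is in position $j$. Finding $E$ is therefore unstructured search among $N$ items, which needs $\Omega(\sqrt N)$ quantum queries (Bennett et al., 1997).

3. For an integer $0\le z<2^N$, let $\kappa(\mathbf x)=1$ exactly when $\sum_i2^{N-i}(1-x_i)\le z$. This classifier is monotonic. At the all-ones point, processing the features in the order $1,\dots,N$ drops exactly the positions of the ones in the binary expansion of $z$. A call to $\kappa$ compares an integer with $z$. Computing this AXp is therefore ordered search among $2^N$ items, which needs $\Omega(\log 2^N)=\Omega(N)$ quantum queries (Høyer et al., 2002). ∎
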